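# On Reversing Neural Networks: The Exact Computational Threshold for Inference in Deep Sigmoid Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Reading a deep neural network as a probabilistic graphical model makes it possible to condition on any of its units and ask about the others. We determine when such queries can be answered efficiently. Consider sigmoid belief networks with $\pm1$ units, hidden depth $D$, spectral norm at most $\beta$, and individually small weights. If $\beta^2+2\beta\cos\frac{\pi}{D+1}<1$, then Gibbs sampling relaxes in a bounded number of sweeps, for every architecture, all biases and all evidence. Posteriors and likelihoods can then be approximated in polynomial time. If the same expression exceeds $1$, the likelihood is NP-hard to approximate even within an exponential factor, and efficient sampling would imply NP = RP. The critical norm is $1$ for one hidden layer and $(\sqrt5-1)/2$ for two, and it decreases to $\sqrt2-1$ with depth. We also find the threshold when each neuron is the average of many binary copies.

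## 1 Introduction

A deep neural network (DNN) with sigmoid activations has the same graph and parameters as a Bayesian network with logistic conditionals, known as a sigmoid belief network (Neal, 1992). Li et al. (2024) call this the *direct* probabilistic graphical model (PGM) of the DNN. They prove that the forward pass is exact inference in a different, infinite tree-structured PGM. They also propose using PGM algorithms to reason backward from outputs, and they list closer approximation of inference in the direct PGM as future work. This program raises three questions:

- For which weights can the direct PGM be reversed efficiently, and does that range vanish with depth?
- Can another algorithm succeed on a larger range than Gibbs sampling?
- What changes when neurons are replaced by $L$ copies, as in their constructions?

In this paper, we answer these questions for networks whose individual weights are small, which is the usual situation in wide networks. We find the exact critical spectral norm at every depth and show that it stays bounded away from zero. Gibbs sampling succeeds up to this value, and no efficient algorithm goes beyond it unless NP = RP. Copying moves the threshold to a second explicit value.

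Approximate inference in general Bayesian networks is NP-hard (Dagum and Luby, 1993). For sigmoid networks, variational methods bound the likelihood (Saul et al., 1996). Large deviation bounds become accurate when the input to each unit concentrates (Kearns and Saul, 1998; Ng and Jordan, 1999). Our result needs no such concentration and no limit on the amount of evidence. It includes layers of width $n$ with signed weights of order $n^{-1/2}$.

The closest sharp results concern Ising models, whose log-density is quadratic. Gibbs sampling mixes rapidly when the spectrum of the interaction matrix has width less than one (Eldan et al., 2022). Galanis et al. (2024) proved NP-hardness for any larger width, as conjectured by Kunisky (2024). Wang (2026) and Guo et al. (2026) give stronger spectral criteria for Ising models. Posteriors of belief networks have interactions of every order, so these criteria do not apply. Anari et al. (2024) allow general interactions, but require a discrete Hessian bounded by a small unspecified constant. To our knowledge, no sharp computational threshold was known for sigmoid belief networks, even with one hidden layer.

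We build on two existing methods. The mixing proof uses the Bochner criterion (Boudou et al., 2006) and follows Wang (2026) in reducing it to two sites and using conditional means to absorb second-order terms. Our new tool is a two-site inequality in which the coupling may be replaced by *any function with the same average*. The hardness proof encodes MAX-CUT with two-phase gadgets, following Sly (2010) and Galanis et al. (2024). Our gadget is new, and it uses evidence only at the output layer.

## 2 Background: Belief Networks and Their Posteriors

A sigmoid belief network is a directed acyclic graph of units $s_j\in\{\pm1\}$ with

$$
P(s_j\mid pa(s_j))=\frac{e^{s_jz_j}}{2\cosh z_j},\qquad z_j=b_j+\sum_u W_{ju}s_u .
$$

In the convention with $\{0,1\}$ units and the logistic function, the weights are $4W$.

Evidence $e$ fixes an arbitrary set of units. The remaining $n$ units are *hidden*, and $x\in\{\pm1\}^n$ is their state. We absorb observed parents into the biases, so weights leaving observed units are unrestricted. From now on, $W$ has a row for every unit and a column for every hidden unit. Let $B$ be its square submatrix of hidden rows, and let $A=B+B^\top$. The posterior has the form

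$$
\mu(x)\propto\exp\Big(\tfrac12x^\top Ax+h^\top x-\sum_j\log\cosh z_j(x)\Big),\qquad z(x)=Wx+b. \tag{1}
$$

Let $\mathcal N(D,\beta,\delta)$ be the class of networks with evidence for which

- every directed path of hidden units contains at most $D$ units,
- the spectral norm satisfies $\|W\|\le\beta$, and
- every entry satisfies $|W_{ju}|\le\delta$.

Skip connections are allowed, and so is $D=\infty$. In a layered network, $\|W\|$ is the largest norm of a weight matrix leaving a hidden layer.

Inputs to algorithms have rational parameters. A class is **tractable** if randomized algorithms can do each of the following in time polynomial in the input length and $1/\varepsilon$:

1. sample from $\mu$ within total variation $\varepsilon$;
2. estimate posterior marginals within $\varepsilon$;
3. estimate $\log P(e)$ within $\varepsilon$.

A class is **hard** if two statements hold. First, for some $c>0$, estimating $\log P(e)$ within $c$ times the number of units is NP-hard. Second, no polynomial-time algorithm samples from $\mu$ within total variation $1/2$, unless NP = RP. The class $\mathcal N(D,\beta,\delta)$ is closed under adding evidence, so task 2 yields task 1 by sequential sampling. Hardness of this class therefore rules out all three tasks.

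The Gibbs sampler resamples a uniformly chosen hidden unit given the others. We write its spectral gap as $\gamma/n$, so $1/\gamma$ is the relaxation time in sweeps. The letter $C$ denotes absolute constants.

## 3 The Threshold for Inference

The Hessian of the exponent in (1) is $A-G(x)$, where

$$
G(x)=W^\top\operatorname{diag}\big(\operatorname{sech}^2z_j(x)\big)W,\qquad 0\preceq G(x)\preceq\beta^2I .
$$

Each of the two terms contributes to the threshold.

The matrix $A$ couples parents to children. Put $c_D=\cos\frac{\pi}{D+1}$, with $c_\infty=1$. Haagerup and de la Harpe (1992) proved that $B^D=0$ implies $|\langle v,Bv\rangle|\le c_D\|B\|\|v\|^2$ for all $v$. Hence

$$
\|A\|\le2\beta c_D. \tag{2}
$$

The matrix $-G$ describes explaining away between parents of a common child. In Euclidean space this concave term would only help. On the hypercube $\|x\|^2$ is constant, so penalizing every direction but one is the same as rewarding the remaining direction. The reward can have strength $\beta^2$.

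A single weight matrix can produce both effects at full strength. We arrange this in three steps.

a. Place a large group of units in each hidden layer, and pass the mean of each group to the next group with gain $\beta$.

b. Send the directions orthogonal to the mean, also with gain $\beta$, to clamped auxiliary units. Orthogonality keeps the spectral norm equal to $\beta$.

c. Simulate the clamping, and cancel unwanted linear terms, by many weak paths to observed outputs.

The posterior of this network has two phases once $\beta^2+2\beta c_D>1$. Our main result says that no network with small weights causes difficulty earlier. Let

$$
\beta_D=\sqrt{1+c_D^2}-c_D
$$

be the positive root of $\beta^2+2\beta c_D=1$.

**Theorem 3.1 (Sharp Threshold).** *Let $D\in\{1,2,\dots,\infty\}$.*

*(a) If $\beta<\beta_D$, there are $\delta,\gamma_0>0$ such that $\gamma\ge\gamma_0$ throughout $\mathcal N(D,\beta,\delta)$, and this class is tractable. Both constants depend only on $1-\beta^2-2\beta c_D$.*

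*(b) If $\beta>\beta_D$, then $\mathcal N(D,\beta,\delta)$ is hard for every $\delta>0$. This holds even for layered networks with evidence only at the output layer.*

| Hidden depth $D$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $\beta_D$ | 1 | 0.618 | 0.518 | 0.477 | $\sqrt2-1$ |
| $4\beta_D$ (logistic convention) | 4 | 2.472 | 2.071 | 1.909 | 1.657 |

Part (b) is proved in Appendix C. Part (a) comes from (2) and the following bound for an individual network, proved in Appendices A and B.

**Theorem 3.2 (Spectral Gap).** *Suppose $\|W\|\le\beta\le1$ and $\|A\|\le\lambda\le1$. Suppose the columns of $W$ have Euclidean norm at most $\rho$, and its entries have absolute value at most $\delta$. Then, for all biases and evidence,*

$$
\gamma\ \ge\ 1-\lambda-\min(\beta^2,2\rho^2)-C\delta^{1/5}.
$$

*If $\beta\le1/4$, then $\gamma\ge1/10$ regardless of $\delta$. From any initial state, the sampler is within total variation $\varepsilon$ of $\mu$ after $C\gamma^{-1}n\,(n^{3/2}+\log\frac1\varepsilon)+Cn\log\frac{2n}{\varepsilon}$ steps.*

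## 4 Implications and Extensions

Theorem 3.1 places no condition on where the evidence lies. Below the threshold, one may observe the outputs, leave the inputs hidden, and sample the inputs and latent units that explain the observation. Each derivative of $\log P(e)$ with respect to a weight is the posterior mean of a bounded function. The likelihood gradient of the direct PGM can therefore also be estimated in polynomial time.

The second bound in Theorem 3.2 needs no assumption on individual weights. In the logistic convention, it shows that **layered sigmoid belief networks whose weight matrices have spectral norm at most one are tractable, at any depth and width**. The exact value $\beta_D$ does require small weights. Appendix C.4 shows that, without this restriction, one hidden layer is already hard at $\beta=0.9$.

The randomness of the hidden units is essential. In the infinite tree of Li et al. (2024), the outputs are independent given the inputs, with probabilities computed by the deterministic forward pass. Reversing that model is hard at every scale of the weights.

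**Proposition 4.1 (Reversing the Forward Pass).** *Consider uniform $\pm1$ inputs, one layer of deterministic $\tanh$ neurons, and observed sigmoid outputs. For every $\beta,\delta>0$, inference about the inputs is hard for such networks with weight matrices of norm at most $\beta$ and entries at most $\delta$ in absolute value.*

The proof is in Appendix C.4. Lei et al. (2019) proved a related hardness result for inverting ReLU networks.

## 5 Application of the Theory: Networks with $L$ Copies of Each Neuron

Li et al. (2024) also propose an intermediate model in which each hidden neuron is the average of $L$ conditionally independent binary copies. Their Hamiltonian Monte Carlo algorithm targets a normal approximation to it. We treat the binary model itself.

Start with a layered network with observed inputs and outputs. Replace each hidden unit by $L$ copies. Each copy of $j$ receives weight $W_{ju}/L$ from each copy of a hidden parent $u$. Outputs are not copied and receive weights by the same rule. We call the result the *$L$-copy model*.

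**Theorem 5.1 (Threshold with Copies).** *Consider layered networks with $D\ge2$ hidden layers and $\|W\|\le\beta$, with no restriction on individual weights.*

*(a) If $2\beta c_D<1$, their $L$-copy models satisfy $\gamma\ge1-2\beta c_D-CL^{-1/5}$. These models are tractable for all sufficiently large $L$.*

*(b) If $2\beta c_D>1$, their $L$-copy models are hard for every fixed $L$.*

*Proof of (a).* Copying tensors the hidden rows of $W$ with $\mathbf 1\mathbf 1^\top/L$ and the output rows with $\mathbf 1^\top/L$. Neither $\|W\|$ nor $\|A\|$ increases, and $\beta<1$ because $c_D\ge1/2$. Apply Theorem 3.2 with $\rho^2=\beta^2/L$ and $\delta=\beta/L$. Tractability follows as in Appendix B.3. ∎

Part (b) is proved in Appendix C.4. Copying thus removes the contribution of explaining away. For very deep networks it raises the critical norm from $\sqrt2-1$ to $1/2$.

## 6 Conclusion, Limitations, and Future Work

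We have located the boundary of efficient inference in sigmoid belief networks with small weights, at every depth, and shown that Gibbs sampling attains it.

The threshold is a worst-case statement, so particular trained networks may be tractable above it. We do not treat the critical point itself, and we have not optimized the mixing time or the exponent $1/5$. For unrestricted individual weights, we show only that inference is tractable up to $1/4$ and hard above $\beta_D$ (and at $0.9$ when $D=1$). Finding the exact value in that setting remains open. Theorem 5.1 also leaves open the mixing time of Hamiltonian Monte Carlo on the normal approximation.

## A Two-Site Inequalities

For a positive probability measure $\mu$ on a hypercube and a real function $f$, define

$$
\mathcal L_uf=f-\mathbb E[f\mid x_{-u}],\qquad g_u=x_u\mathcal L_uf,\qquad m_u=\mathbb E[x_u\mid x_{-u}],\qquad \varphi_u=1+\tfrac12m_ux_u .
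$$

In this appendix there are only two sites. Every function has an expansion $\Phi=\Phi_0+\Phi_1x_1+\Phi_2x_2+\Phi_{12}x_1x_2$. The *coupling* of $\mu$ is $J=(\log\mu)_{12}$.

### A.1 The reciprocal measure

Let $Z=\sum_x1/\mu(x)$ and $\pi(x)=1/(Z\mu(x))$. The measure $\pi$ has coupling $-J$. Denote its marginals by $\pi_1,\pi_2$. Writing $x^i$ for $x$ with coordinate $i$ flipped, we have

$$
\mathcal L_1f(x)=\frac{\pi(x)}{\pi_2(x_2)}\big(f(x)-f(x^1)\big).
$$

Set

$$
U=\frac{x_1x_2\,(f(x)-f(x^1))}{\sqrt Z\,\pi_2(x_2)},\qquad V=\frac{x_1x_2\,(f(x)-f(x^2))}{\sqrt Z\,\pi_1(x_1)}.
$$

Then $U$ depends only on $x_2$, and $V$ depends only on $x_1$. They have the same mean:

$$
\mathbb E_\pi U=\mathbb E_\pi V=Z^{-1/2}\sum_xx_1x_2f(x)=:\kappa .
$$

Pointwise,

$$
\mu\,\mathcal L_1f\,\mathcal L_2f=\pi UV,\qquad \mu g_1g_2=\pi x_1x_2UV,\qquad \mu g_1^2=\pi U^2,\qquad \mu g_2^2=\pi V^2. \tag{A.1}
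$$

Also $\mathbb E_\pi[x_i\mid x_{-i}]=-m_i$. Together with (A.1), this gives

$$
\mathbb E[\varphi_i^2g_i^2]=\mathbb E\big[(1-\tfrac34m_i^2)g_i^2\big]. \tag{A.2}
$$

**Lemma A.1.** *Let $K$ be any function on $\{\pm1\}^2$ with $K_0=J$. Then*

$$
\mathbb E[\mathcal L_1f\mathcal L_2f+\sinh(K)\,g_1g_2]\ge-\tfrac12\mathbb E[(\cosh K-1)(g_1^2+g_2^2)].
$$

*In particular, if $|K|\le3/2$, then*

$$
\mathbb E[\mathcal L_1f\mathcal L_2f+Kg_1g_2]\ge-\tfrac12\mathbb E[K^2(g_1^2+g_2^2)]. \tag{A.3}
$$

*Proof.* Put $k=x_1x_2K$. The measure $\pi e^k$ has coupling zero, so it is a multiple of a product measure. Using $pq\ge-(p-q)^2/4$ and $\mathbb E_\pi(U-V)=0$, we get

$$
\mathbb E_\pi[e^kUV]=\frac{\mathbb E_\pi[e^kU]\,\mathbb E_\pi[e^kV]}{\mathbb E_\pi e^k}\ge-\frac{\big(\mathbb E_\pi[(e^k-1)(U-V)]\big)^2}{4\,\mathbb E_\pi e^k}. \tag{A.4}
$$

Since $(e^k-1)^2e^{-k}=2(\cosh k-1)$, Cauchy–Schwarz bounds the right side below by $-\frac12\mathbb E_\pi[(\cosh k-1)(U-V)^2]$. Expanding the square yields

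$$
\mathbb E_\pi[(1+\sinh k)UV]\ge-\tfrac12\mathbb E_\pi[(\cosh k-1)(U^2+V^2)].
$$

By (A.1), this is the first claim. For (A.3), use $|g_1g_2|\le(g_1^2+g_2^2)/2$ and $e^t-1-t\le t^2$ on $[0,3/2]$. ∎

### A.2 Separating a small part of the coupling

Applying (A.3) to the parent–child couplings would lose a constant amount of the gap. The next lemma replaces that loss by one that (A.2) can absorb.

**Lemma A.2.** *Let $K$ be a function and $\alpha$ a number, with $K_0+\alpha=J$ and $\max|K|+|\alpha|\le3/2$. Put*

$$
\tau^2=\alpha^2+K_0^2+K_1^2+K_2^2+K_{12}^2,\qquad \Gamma^2=\mathbb E[g_1^2+g_2^2],\qquad r^2=\sum_{i=1}^2(K_i^2+K_{12}^2)\,\mathbb Eg_i^2,
$$

*and*

$$
Q_1=\mathbb E[\mathcal L_1f\mathcal L_2f+(K+\alpha\varphi_1\varphi_2)g_1g_2],\qquad Q_2=\tfrac12\sum_{i=1}^2\mathbb E[(K^2+\tfrac34\alpha^2m_i^2)g_i^2].
$$

*Then $Q_1+Q_2\ge-C|\alpha|^{1/5}\tau^2\Gamma^2-C\tau\Gamma r$.*

*Proof.* Applying (A.3) to $K+\alpha$ gives $Q_1+Q_2\ge-C|\alpha|\Gamma^2$. Since $\min(|\alpha|,\tau^{5/2})\le|\alpha|^{1/5}\tau^2$, it suffices to prove

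$$
Q_1+Q_2\ge-C(\tau^{5/2}\Gamma^2+\tau\Gamma r).
$$

Write $\approx$ and $\lesssim$ for equality and inequality up to an additive error of this size. Note that $\tau\le3/2$ and $r\le\tau\Gamma$.

*Step 1: we may assume $\kappa$ is small.* Let $\mathbb E_0$ denote expectation under $\pi_1\otimes\pi_2$. Since $|J|\le2\tau$, we have $\pi/(\pi_1\otimes\pi_2)=1+O(\tau)$ pointwise. By (A.1),

$$
Q_1=\mathbb E_0[(1+O(\tau))UV]\ge\kappa^2-C\tau\Gamma^2.
$$

Because $Q_2\ge0$, we may assume $|\kappa|\le C\sqrt\tau\,\Gamma$.

*Step 2: coordinates.* Let $t_i=\mathbb E_\pi x_i$, $s_i=\sqrt{1-t_i^2}$ and $\eta_i=(x_i-t_i)/s_i$. Write

$$
U=\kappa+a\eta_2,\qquad V=\kappa+b\eta_1,\qquad X=as_2t_1,\qquad Y=bs_1t_2 .
$$

Then $a^2\le\mathbb Eg_1^2$ and $b^2\le\mathbb Eg_2^2$. Hence $|aK_1|$, $|bK_2|$ and $|aK_{12}|$ are at most $r$. The identity $\pi_i(x_i)\eta_i=s_ix_i/2$ shows that, for every function $\Phi$,

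$$
\begin{aligned}
\mathbb E_0[x_1x_2\Phi\,(a\eta_2\pm b\eta_1)]&=\Phi_0(X\pm Y)+as_2\Phi_1\pm bs_1\Phi_2,\\
\mathbb E_0[\Phi^2\eta_1\eta_2]&=2s_1s_2(\Phi_0\Phi_{12}+\Phi_1\Phi_2).
\end{aligned}\tag{A.5}
$$

*Step 3: freeze the conditional means.* Let $\bar\varphi_i=1-t_ix_i/2$. Since $m_i+t_i=O(\tau)$,

$$
x_1x_2(\varphi_1\varphi_2-\bar\varphi_1\bar\varphi_2)=\tfrac12(m_1+t_1)x_2\bar\varphi_2+\tfrac12(m_2+t_2)x_1\bar\varphi_1+O(\tau^2).
$$

The first term depends only on $x_2$. Its product with $\alpha UV$ therefore has $\mathbb E_0$-expectation $O(\tau^2\Gamma|\kappa|)\approx0$. The second term is symmetric. Hence

$$
Q_1\approx\mathbb E_\pi[(1+k)UV],\qquad k=x_1x_2\tilde K,\qquad \tilde K=K+\alpha\bar\varphi_1\bar\varphi_2 .
$$

The coefficients of $\tilde K$ are $\tilde K_0=K_0+\alpha=J$, $\tilde K_i=K_i-\alpha t_i/2$ and $\tilde K_{12}=K_{12}+\alpha t_1t_2/4$.

*Step 4: bound $Q_1$.* Inequality (A.4) applies to this $k$. Expand it to second order and use (A.5):

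$$
\begin{aligned}
-Q_1&\lesssim\tfrac14\big(\mathbb E_0[k(U-V)]\big)^2+\tfrac12\mathbb E_0[k^2UV]\\
&\approx\tfrac14\big(K_0+\tfrac\alpha2\big)^2(X-Y)^2+\big(\tfrac14K_0\alpha+\tfrac12\alpha^2\big)XY\\
&=\tfrac1{16}(4K_0^2+3K_0\alpha-\alpha^2)(X-Y)^2+\tfrac1{16}(K_0\alpha+2\alpha^2)(X+Y)^2\\
&\le\tfrac1{32}(11K_0^2+\alpha^2)(X-Y)^2+\tfrac1{32}(K_0^2+5\alpha^2)(X+Y)^2 .
\end{aligned}
$$

*Step 5: compare with $Q_2$.* Let $S=\mathbb E_0[K^2(a^2\eta_2^2+b^2\eta_1^2)]$. By (A.5) and Cauchy–Schwarz,

$$
K_0^2(X\pm Y)^2\approx\big(\mathbb E_0[x_1x_2K(a\eta_2\pm b\eta_1)]\big)^2\le\mathbb E_0[K^2(a\eta_2\pm b\eta_1)^2]\approx S .
$$

Consequently,

$$
-Q_1\lesssim\tfrac38S+\tfrac5{16}\alpha^2(X^2+Y^2)\le\tfrac12S+\tfrac38\alpha^2(t_1^2a^2+t_2^2b^2)\approx Q_2 .\qquad\blacksquare
$$

## B A Proof of Rapid Mixing

### B.1 A representation of the couplings

Conditioning (1) on all hidden units except $u$ and $v$ leaves a two-site measure with some coupling $J_{uv}(x)$. Even for small weights, the matrix of these couplings need not be close in norm to the off-diagonal part of $A-G(x)$. We therefore construct a matrix $K(x)$ that is close to $-G(x)$ and has the required two-site *averages*.

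We use the Fourier identity

$$
\operatorname{sech}^2z=\int_{\mathbb R}e^{\mathrm i\omega z}p(\omega)\,d\omega,\qquad p(\omega)=\frac{\omega}{2\sinh(\pi\omega/2)} .
$$

Here $p$ is an even probability density with all moments finite and second moment $2$. Define matrices depending on $\omega$ and $x$ by

$$
P_{ju}=e^{-\mathrm i\omega W_{ju}x_u}\frac{\sin(\omega W_{ju})}{\omega},\qquad R_{ju}=\mathrm i\omega W_{ju}P_{ju},\qquad \widehat W_{ju}=P_{ju}+R_{ju}x_u .
$$

For two such matrices put

$$
[M,M']=-\int M^\top\operatorname{diag}\big(e^{\mathrm i\omega z_j(x)}\big)M'\,p(\omega)\,d\omega,
$$

and let $K(x)=[\widehat W,\widehat W]$. All brackets below are real, because $\omega\mapsto-\omega$ conjugates the integrand. Note that $[W,W]=-G$.

For $u\ne v$, the product $e^{\mathrm i\omega z_j}P_{ju}P_{jv}$ does not depend on $x_u$ or $x_v$. The expansion of $K_{uv}$ in these two variables is therefore

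$$
K_{uv}=[P,P]_{uv}+[R,P]_{uv}\,x_u+[R,P]_{vu}\,x_v+[R,R]_{uv}\,x_ux_v . \tag{B.1}
$$

Let $z_j^0=z_j-W_{ju}x_u-W_{jv}x_v$. The coefficient of $x_ux_v$ in $-\log\cosh z_j$ is

$$
-\frac14\int_{-W_{ju}}^{W_{ju}}\int_{-W_{jv}}^{W_{jv}}\operatorname{sech}^2(z_j^0+s+t)\,dt\,ds=-\int e^{\mathrm i\omega z_j}P_{ju}P_{jv}\,p(\omega)\,d\omega .
$$

Summing over $j$ gives

$$
J_{uv}=A_{uv}+[P,P]_{uv}. \tag{B.2}
$$

For real $t$ we have $|e^{-\mathrm it}\frac{\sin t}{t}-1|\le|t|$ and $|e^{-\mathrm it}\frac{\sin t}{t}(1+\mathrm it)-1|\le Ct^2$. Taking $t=\omega W_{ju}x_u$ gives

$$
|P_{ju}-W_{ju}|\le|\omega|W_{ju}^2,\qquad |R_{ju}|\le|\omega|W_{ju}^2,\qquad |\widehat W_{ju}-W_{ju}|\le C\omega^2\delta W_{ju}^2 .
$$

The matrix $(W_{ju}^2)$ has row and column sums at most $\beta^2$, so its norm is at most $\beta^2$. Thus

$$
\|P-W\|,\ \|R\|\le|\omega|\beta^2,\qquad \|\widehat W-W\|\le C\omega^2\delta, \tag{B.3}
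$$

and each column of $R$ has norm at most $|\omega|\delta$. Integrating over $\omega$ gives three facts, uniformly in $x$:

1. $\|K+G\|\le C\delta$.
2. The matrices $[P,P]$, $[R,P]$ and $[R,R]$ have norm at most $C$.
3. Every row of $[R,P]$ and of $[R,R]$ has norm at most $C\delta$.

### B.2 The spectral gap

The Gibbs kernel is $I-\mathcal L/n$, where $\mathcal L=\sum_u\mathcal L_u$. Each $\mathcal L_u$ is an orthogonal projection in $L^2(\mu)$, and $\mathcal L$ annihilates only the constants. Put $\mathcal E=\langle f,\mathcal Lf\rangle=\sum_u\mathbb Eg_u^2$. Then

$$
\|\mathcal Lf\|^2=\mathcal E+\sum_{u\ne v}\mathbb E[\mathcal L_uf\mathcal L_vf].
$$

If $\|\mathcal Lf\|^2\ge\gamma'\mathcal E$ for all $f$, then testing on eigenfunctions gives $\gamma\ge\gamma'$.

For the first bound in Theorem 3.2, we may assume that $\delta$ is below a small absolute constant, since the bound is otherwise trivial. Then $|K_{uv}|+|A_{uv}|\le1+C\delta\le3/2$. By (B.1) and (B.2), Lemma A.2 applies to every conditional two-site measure, with function $K_{uv}$ and $\alpha=A_{uv}$. Acyclicity gives $|\alpha|\le\delta$.

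The coefficients in (B.1) do not depend on $x_u$ or $x_v$. Facts 2 and 3, together with $\|A\|\le1$, therefore give

$$
\sum_{u\ne v}\mathbb E[\tau_{uv}^2\Gamma_{uv}^2]\le C\mathcal E,\qquad \sum_{u\ne v}\mathbb E[r_{uv}^2]\le C\delta^2\mathcal E .
$$

By Cauchy–Schwarz, the errors in Lemma A.2 sum to at most $C\delta^{1/5}\mathcal E$. Since $\sum_vA_{uv}^2\le\lambda^2$, we obtain

$$
\|\mathcal Lf\|^2\ge(1-C\delta^{1/5})\mathcal E-T_A-T_K,
$$

where

$$
T_A=\mathbb E\Big[\sum_{u,v}A_{uv}\varphi_ug_u\varphi_vg_v+\tfrac34\lambda^2\sum_um_u^2g_u^2\Big],\qquad
T_K=\mathbb E\sum_{u\ne v}\big(K_{uv}g_ug_v+K_{uv}^2g_u^2\big).
$$

By (A.2) and $\lambda\le1$,

$$
T_A\le\sum_u\mathbb E\big[\big(\lambda(1-\tfrac34m_u^2)+\tfrac34\lambda^2m_u^2\big)g_u^2\big]\le\lambda\mathcal E .
$$

For $T_K$, let $d_u=G_{uu}(x)$, so that $0\le d_u\le\min(\beta^2,\rho^2)$. Fact 1 and $G\succeq0$ give

$$
\sum_{u\ne v}K_{uv}g_ug_v\le\sum_u(d_u+C\delta)g_u^2 .
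$$

Fact 1 and $G^2\preceq\beta^2G$ give

$$
\sum_{v\ne u}K_{uv}^2\le d_u(\beta^2-d_u)+C\delta .
$$

Finally, $d_u+d_u(\beta^2-d_u)\le\min(\beta^2,2\rho^2)$ because $d_u\le\beta^2\le1$. Hence $T_K\le(\min(\beta^2,2\rho^2)+C\delta)\mathcal E$, which proves the first bound.

Now let $\beta\le1/4$, and set $J_{uu}=0$. Apply (A.3) to each pair with the constant function $J_{uv}$. Summing gives

$$
\gamma\ge1-\max_x\lambda_{\max}(J(x))-\max_{x,u}\sum_vJ_{uv}(x)^2 .
$$

By (B.3) and $\int\omega^2p=2$,

$$
\|[P,P]+G\|\le2\sqrt2\beta^3+2\beta^4<0.053 .
$$

Thus $\lambda_{\max}(J)\le2\beta+\beta^2+0.106<0.669$. Rows of $A$ have norm at most $\sqrt2\beta$, because $B_{uv}B_{vu}=0$. Rows of $J$ therefore have norm at most $\sqrt2\beta+\beta^2+0.053<0.47$. It follows that $\gamma\ge1-0.669-0.221>1/10$.

### B.3 Mixing time and inference

Write the exponent of (1) as an affine function plus $\Phi(x)$, where $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Let $\nu$ be the product measure defined by the affine part. Since $\|\nabla^2\Phi\|\le2$, we have $|\Phi|\le n$ on the cube, and one flip changes $\Phi$ by at most $4\sqrt n$. Hence

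$$
\nu\le e^{2n}\mu,\qquad \mu(x_u\mid x_{-u})\le e^{4\sqrt n}\nu_u(x_u).
$$

After $\lceil n\log(2n/\varepsilon)\rceil$ steps, every site has been updated except with probability $\varepsilon/2$. Condition on such a sequence of sites. Applying the second bound at the last update of each site shows that the current law is at most $e^{4n^{3/2}}\nu\le e^{6n^{3/2}}\mu$. The Gibbs kernel is positive semidefinite, so $t$ further steps bring the total variation distance below $e^{3n^{3/2}-\gamma t/n}$. This completes the proof of Theorem 3.2.

Samples give estimates of marginals. For the likelihood, we use self-reduction (Jerrum et al., 1986). Fix the hidden units one at a time, each to its empirically more frequent conditional value. The bounds on $\|W\|$, $\|A\|$, $\rho$ and $\delta$ persist under this conditioning. With high probability, the resulting state $x^*$ has every factor $\mu(x_u^*\mid x^*_{<u})$ at least $1/3$. Estimating each factor within $\varepsilon/(10n)$ then determines

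$$
\log P(e)=\log P(x^*,e)-\sum_u\log\mu(x_u^*\mid x_{<u}^*)
$$

within $\varepsilon$.

For Theorem 3.1(a), take $\lambda=2\beta c_D$ by (2), and choose $\delta$ with $C\delta^{1/5}\le(1-\beta^2-2\beta c_D)/2$. ∎

## C A Proof of Hardness

It suffices to treat finite $D$, because $\beta_D\downarrow\beta_\infty$. All networks in this appendix are layered, and all outputs are observed to be $+1$.

For a graph on $N$ vertices and $\sigma\in\{\pm1\}^N$, let $\operatorname{unc}(\sigma)$ count the edges whose endpoints agree. Let $\operatorname{unc}^*$ be its minimum. We use the following result of Berman and Karpinski (1999). There is $\xi_0>0$ such that, given a 3-regular graph and a number $k$, it is NP-hard to distinguish $\operatorname{unc}^*\le k$ from $\operatorname{unc}^*>k+\xi_0N$.

### C.1 The gadget

Fix $\beta'\in(\beta_D,\beta)$. For $m\in[-1,1]^D$, put

$$
H(m)=\beta'\sum_{l<D}m_lm_{l+1}+\frac{\beta'^2}{2}\sum_{l\le D}m_l^2 .
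$$

**Lemma C.1.** *For every integer $q\ge1$ and every $\eta>0$, there is a rational network with $D$ hidden layers that has the following properties. Its norm is at most $\beta'+\eta$, and its weights are at most $\beta'/q+\eta$ in absolute value. Layer $l$ contains a group $x^l$ of $q$ units, with average $m_l$. For some constant $c$ and all states of these groups,*

$$
\big|\log P(x^1,\dots,x^D,e)-qH(m)-c\big|\le\eta .
$$

*Proof.* We temporarily allow two extra devices. Childless hidden units may be clamped to $+1$, and the joint weight may be multiplied by a *field* $e^{h^\top x}$. Each limit below is uniform, since it involves finitely many states. We choose the parameters in the order presented.

*Links.* Let $x^1$ be uniform. Give every unit of $x^{l+1}$ the input $b+\beta'm_l$. As $b\to\infty$,

$$
\log P(x^{l+1}\mid x^l)=q\big(\beta'm_lm_{l+1}+b\,m_{l+1}-\beta'm_l-b\big)+o(1).
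$$

Cancel the two linear terms by a field. The weight matrix of the link is $\beta'\Pi$, where $\Pi=\mathbf 1\mathbf 1^\top/q$.

*Penalties.* Let $w$ be a vector supported on one layer. Add $2M$ clamped units to the next layer, half with input $w^\top x/\sqrt{2M}$ and half with its negative. They contribute the factor

$$
4^{-M}\operatorname{sech}^{2M}\big(w^\top x/\sqrt{2M}\big)=4^{-M}e^{-(w^\top x)^2/2+o(1)}\qquad(M\to\infty). \tag{C.1}
$$

Their weights tend to zero, and they add exactly $ww^\top$ to $W^\top W$.

Apply this to each group, once for each row of $\beta'(I-\Pi)$. Up to a constant, the limiting factor for group $l$ is $\exp(-q\beta'^2(1-m_l^2)/2)$. The total exponent is now $qH(m)$, up to a constant and an arbitrarily small error. The matrix $W^\top W$ is block diagonal, and each block is at most $\beta'^2\Pi+\beta'^2(I-\Pi)=\beta'^2I$.

*Removing clamps.* Give a childless hidden unit a field $t$ instead of clamping it. Summing it out gives $e^t\big(P(+1\mid pa)+e^{-2t}P(-1\mid pa)\big)$. For large $t$, this reproduces the clamp up to a constant factor and an arbitrarily small relative error.

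*Removing fields.* Process the layers $l=1,\dots,D$ in order. Let $h$ be the current field on layer $l$. If $l<D$, replace it by $M$ new units in layer $l+1$, each with field $1$ and input $z=h^\top x/(M\tanh1)$. Summing these units out gives

$$
(\cosh1)^M(1+\tanh1\,\tanh z)^M=(\cosh1)^Me^{h^\top x+o(1)} .
$$

If $l=D$, use instead $M$ outputs with input $h^\top x/M$, which give $2^{-M}e^{h^\top x+o(1)}$. In both cases, the new weights form a matrix of norm $O(\|h\|/\sqrt M)$, which tends to zero. After $D$ rounds, no fields remain.

Finally, round all parameters to sufficiently close rationals. ∎

### C.2 The two phases

Let $I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$, and let $F(m)=H(m)-\sum_lI(m_l)$.

**Lemma C.2.** *The function $F$ has exactly two maximizers, $\pm m^*$, and all coordinates of $m^*$ are positive.*

*Proof.* Write $H(m)=\frac12m^\top Tm$. The tridiagonal matrix $T$ has largest eigenvalue $\beta'^2+2\beta'c_D>1=I''(0)$. So $0$ is not a maximizer. Since $I'=\operatorname{artanh}$ diverges at $\pm1$, every maximizer is interior and solves $m=\tanh(Tm)$.

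If $m$ is a maximizer, so is $|m|$. A nonzero nonnegative solution is strictly positive, because positivity passes to adjacent coordinates. The equality $F(m)=F(|m|)$ then forces all coordinates of $m$ to have the same sign.

Let $m$ and $m'$ be positive solutions, and suppose $t=\min_lm_l/m_l'<1$. Strict concavity of $\tanh$ gives $m\ge\tanh(tTm')>tm'$ in every coordinate, contradicting the definition of $t$. Thus $m\ge m'$, and by symmetry $m=m'$. ∎

### C.3 The reduction

Put $F^*=F(m^*)$, $y=m_D^*$ and $\xi=\xi_0/6$. We will choose a small $a>0$ and then a large $q$. Neither depends on the graph.

Given a 3-regular graph, take one gadget for each vertex $u$, with group averages $m^u$. For each edge $uv$, add outputs implementing the penalty (C.1) with $w=\sqrt{a/q}\,(\mathbf 1_u+\mathbf 1_v)$. Here $\mathbf 1_u$ is the indicator of the last group of gadget $u$. These penalties add a matrix of norm at most $6a$ to $W^\top W$. For small $a,\eta$ and large $q,M$, the network lies in $\mathcal N(D,\beta,\delta)$, also after rounding. It has $O(N)$ units and is assembled from two fixed finite components.

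The number of states of a group with average $t$ lies between $2^qe^{-qI(t)}/(q+1)$ and $2^qe^{-qI(t)}$. Each of the $(q+1)^{DN}$ profiles $\mathbf m=(m^u)_u$ therefore satisfies

$$
\log P(\mathbf m,e)=c_1N+q\Psi(\mathbf m)+O_D(N\log q),\qquad \Psi(\mathbf m)=\sum_uF(m^u)-\frac a2\sum_{uv}(m_D^u+m_D^v)^2, \tag{C.2}
$$

where $c_1$ does not depend on the graph.

Let $\sigma_u$ be the sign of $m_D^u$, with ties broken arbitrarily. Put $\Delta_u=|m_D^u-y\sigma_u|$ and $\theta=2ay^2$. Since

$$
(m_D^u+m_D^v)^2\ge y^2(\sigma_u+\sigma_v)^2-4(\Delta_u+\Delta_v),
$$

we have

$$
\Psi(\mathbf m)\le\sum_u\big(F(m^u)+6a\Delta_u\big)-\theta\operatorname{unc}(\sigma).
$$

For all sufficiently small $a$, each summand is at most $F^*+\theta\xi$. This is immediate when $\Delta_u\le y^2\xi/3$. Otherwise, Lemma C.2 and compactness bound $F^*-F(m^u)$ below by a positive constant independent of $a$. Hence

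$$
\Psi(\mathbf m)\le NF^*-\theta\operatorname{unc}(\sigma)+\theta\xi N. \tag{C.3}
$$

Conversely, take an optimal cut $\sigma$ and round each $\sigma_um^*$ to attainable averages. For large $q$, this profile has

$$
\Psi\ge NF^*-\theta\operatorname{unc}^*-\theta\xi N. \tag{C.4}
$$

Choose $q$ so large that the error in (C.2), plus $DN\log(q+1)$, is at most $q\theta\xi N$. Summing over profiles and using (C.3) and (C.4) gives

$$
\big|\log P(e)-(c_1+qF^*)N+q\theta\operatorname{unc}^*\big|\le2q\theta\xi N
$$

and

$$
P\big(\operatorname{unc}(\sigma)\ge\operatorname{unc}^*+5\xi N\ \big|\ e\big)\le e^{-q\theta\xi N}.
$$

By the first inequality, the two cases of the cut problem give values of $\log P(e)$ separated by at least $2q\theta\xi N$. This is a constant times the number of units. The fixed constants involved can be built into the reduction to the required precision, so the likelihood problem is NP-hard.

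By the second inequality, when $\operatorname{unc}^*\le k$, a sampler with total variation error $1/2$ finds a cut with $\operatorname{unc}(\sigma)\le k+5\xi N$ with probability at least $1/2-o(1)$. No such cut exists in the other case. An efficient sampler would therefore imply NP = RP. This proves Theorem 3.1(b). ∎

### C.4 Variants

Appendix C.3 needs only two properties of a gadget. It must realize a continuous $H$ in the sense of Lemma C.1. The corresponding $F$ must have exactly two maximizers $\pm m^*$, with $m_D^*>0$.

*Proof of Theorem 5.1(b).* Choose $\beta'<\beta$ with $2\beta'c_D>1$, and omit the penalties inside the gadget. The matrix $T$ now has zero diagonal and largest eigenvalue $2\beta'c_D>1$, so the proof of Lemma C.2 still applies.

All hidden units fall into classes with identical biases, incoming weights and outgoing weights. Choose every class size divisible by $L$, and preserve these equalities when rounding. The resulting network is the $L$-copy model of a smaller network. The hidden-to-hidden matrices of the smaller network have the same norms, which are at most $\beta'+\eta$. Its output matrix has norm at most $\sqrt{L(\eta^2+6a)}$, up to rounding. For small $\eta$ and $a$, both bounds are below $\beta$. ∎

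*Hardness at $\beta=0.9$ with unrestricted weights.* Let $D=1$, $w=0.89$ and $w'=\sinh w\cosh w<2w$. Take $q$ uniform hidden units with average $m$, and give each $x_i$ one output with input $wx_i-w'm$. The matrix $wI-w'\Pi$ has norm $w$. After cancelling the linear term by a field, this realizes the even function

$$
H(m)=-\tfrac{1+m}2\log\cosh(w-w'm)-\tfrac{1-m}2\log\cosh(w+w'm),
$$

for which $H''(0)=\sinh^2w>1$.

Subtract a penalty $tm^2$ using (C.1), which adds at most $2t$ to $\|W\|^2$. The function $t\mapsto\max_m(H(m)-I(m)-tm^2)$ is convex. Choose a small $t>0$ at which it is differentiable. All maximizers then have the same value of $m^2$, and this value is nonzero. Appendix C.3 now gives hardness at norm $0.9$. ∎

*Proof of Proposition 4.1.* Use one input for each vertex of a 3-regular graph. Fix a rational $0<\epsilon\le\min(\delta,\beta/4,1/4)$. For each edge $uv$, create the two neurons $\tanh(1\pm\epsilon(x_u+x_v))$. This layer has norm at most $\sqrt{12}\,\epsilon\le\beta$.

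The sum $\Sigma_{uv}$ of the two neurons equals $2\tanh1$ when the edge is cut. By strict concavity, it equals a smaller constant otherwise. Attach $M$ outputs to each edge, each with input $M^{-3/4}\Sigma_{uv}$, where $M$ is a fourth power. The output matrix has norm $\sqrt2M^{-1/4}$, and

$$
P(x,e)=c_M^{\,N}\,e^{-t_M\operatorname{unc}(x)},\qquad t_M=\Theta(M^{1/4}),
$$

where $c_M$ does not depend on the graph. Fix $M$ so large that the weight bounds hold and $t_M\xi\ge\log2$. Summing over the $2^N$ inputs gives the two final inequalities of Appendix C.3, with $t_M$ in place of $q\theta$ and $\log c_M$ in place of $c_1+qF^*$. Hardness follows in the same way. ∎
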